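# The Lower Tail of Orlicz Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Fourier features (RFF) with $M$ frequencies approximate a kernel and its derivatives with error of order $M^{-1/2}$. For spectra with a finite $\alpha$-exponential Orlicz norm, much larger errors are known to be unlikely. We ask how likely the error is to be much *smaller*, and find up to three phases. In the first, the probability is at worst quasi-polynomially small and follows the Gaussian limit. In the second, which exists exactly when $\alpha\ge1$, it equals $\exp(-M^{\gamma+o(1)})$, where $\gamma$ runs from $0$ to $1$ along an explicit curve. In the third it is zero. For $\alpha=1$, the case of inverse multiquadric kernels, both phase boundaries are given by the arithmetic-geometric mean. The result holds in every fixed dimension and for derivatives up to any fixed order. It also determines the almost sure lower envelope of the error.

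**Keywords:** random Fourier features, kernel derivative, Orlicz spectrum, small-ball probability, potential theory

## 1. Introduction

Kernel methods such as Hermite learning and score matching need the derivatives of a kernel along with its values. For a shift-invariant kernel, random Fourier features (Rahimi and Recht, 2007) approximate all of these at once, by replacing the spectral measure with $M$ independent samples from it. Chamakh et al. (2020) proved that if the spectrum has a finite $\alpha$-exponential Orlicz norm, then the uniform error of every derivative on a compact set is almost surely $O(\sqrt{\log M/M})$. This rate is the same for all $\alpha$. It comes from bounding the probability that the error is large.

We study the opposite tail: *how likely is a draw of frequencies to be far better than the Monte Carlo rate?* The answer gives the number of redraws needed to reach a prescribed accuracy with a fixed number of features. It also shows how far the error dips as features are added one by one. The closest earlier work is as follows.

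- **Large and typical errors:** Upper tail bounds are due to Sriperumbudur and Szabó (2015), Szabó and Sriperumbudur (2019) and Chamakh et al. (2020). Yao et al. (2023) estimate quantiles of the error by the bootstrap.

- **The Gaussian limit:** For stationary Gaussian processes with spectral density $e^{-|\omega|^\alpha}$, small deviations were studied by Aurzada et al. (2009) and Nazarov (2009). The relevant eigenvalue asymptotics go back to Widom (1964). These results do not say how far the Gaussian prediction remains valid for finite $M$.

- **Designed features:** Quasi-Monte Carlo features keep equal weights and reach error $M^{-1}$ up to logarithms (Huang et al., 2024; Huang and Huang, 2025). Gaussian quadrature (Dao et al., 2017) and positive reweighting (Hayakawa, 2026) use unequal weights, so they are not possible outcomes of RFF.

- **Random quadrature:** Peled (2010) proposed studying the probability that a sample matches the moments of its law very accurately. He proved a local limit theorem for a fixed number of moments of the uniform law on a cube.

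We determine the logarithmic asymptotics of the lower tail down to the smallest attainable error. Here the Orlicz exponent changes the answer qualitatively, as Table 1 shows. To our knowledge, neither the range of the Gaussian phase nor the stretched exponential phase has been identified before.

| Exponent | Error level | Gaussian phase ends at $\theta=$ | Probability vanishes beyond $\theta=$ |
|---|---|---|---|
| $\alpha<1$ | $M^{-\theta}$ | $1$ | $1$ |
| $\alpha=1$ | $M^{-\theta}$ | $\frac12+\frac{1}{2\,\mathrm{AGM}(1,\tanh \pi R)}$ | $\frac{1}{\mathrm{AGM}(1,\tanh(\pi R/2))}$ |
| $\alpha=2$ | $M^{-\frac\theta2\log\log M}$ | $\frac12$ | $1$ |

Table 1: Phase boundaries. Between them the probability is $\exp(-M^{\gamma+o(1)})$ with $0<\gamma<1$. $R$ is the diameter of the domain in the units set by the spectrum.

The proof adapts several known ideas. We use restricted range inequalities (Mhaskar and Saff, 1985) and superpositions of elementary potentials (Buyarov and Rakhmanov, 1999), here for bounded band-limited functions instead of polynomials. The Fourier argument is in the spirit of Peled (2010) and Kuperberg et al. (2017). The duality step follows Mhaskar et al. (2001), and the exclusion of remote nodes goes back to Bernstein (1937). The main new ingredient is an external field with a kink, whose position encodes the probability one is willing to pay.

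Section 2 sets up the problem and Section 3 states the results. Section 4 lists the properties of the potential behind them. All proofs are in Section 5.

## 2. Problem Formulation

**Notations:** We write $L=\log M$ and $\nu F=\int F\,\mathrm d\nu$. Positive constants $c,C$ do not depend on $M$. A factor $M^{o(1)}$ has logarithm $o(L)$, uniformly in the points and test functions involved. $\mathrm{AGM}$ is the arithmetic-geometric mean, and $\mathbf K(x)=\int_0^{\pi/2}(1-x^2\sin^2\vartheta)^{-1/2}\mathrm d\vartheta$. For a domain $S\subset\mathbb R^d$ let $T=S-S$ and $\|u\|_{C^j}=\max_{|\mathbf r|\le j}\sup_T|\partial^{\mathbf r}u|$. Let $H$ be the real space $L^2(T)$ with normalized Lebesgue measure and norm $\|\cdot\|$.

Let $\phi_\omega(z)=\cos(\omega^\top z)$, and let $\omega_1,\omega_2,\dots$ be independent with law $\Lambda$. As functions of $z=x-y$, the kernel and its RFF approximation are
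$$k=\int\phi_\omega\,\mathrm d\Lambda(\omega),\qquad \hat k=\int\phi_\omega\,\mathrm d\Lambda_M(\omega),\qquad \Lambda_M=\frac1M\sum_{m=1}^M\delta_{\omega_m}.$$
Fix an order $n\ge0$. We study
$$E_M=\max_{|\mathbf p+\mathbf q|\le n}\ \sup_{x,y\in S}\big|\partial_x^{\mathbf p}\partial_y^{\mathbf q}(\hat k-k)(x-y)\big|=\|\hat k-k\|_{C^n},\qquad p_M(\varepsilon)=\mathbb P(E_M\le\varepsilon).$$

For a probability measure $\nu$, let $\Sigma_\nu$ be the covariance operator of $\phi_\omega\in H$ when $\omega\sim\nu$. The Gaussian prediction for the lower tail is expressed by the increasing convex function
$$\Phi(t)=\tfrac12\log\det\big(I+e^{2t}\Sigma_\Lambda\big).$$

Our test functions are
$$\mathcal F=\Big\{\omega\mapsto\int_T\cos(\omega^\top z)\,\mathrm d\mathfrak m(z):\ \mathfrak m\text{ a signed measure},\ |\mathfrak m|(T)\le1\Big\}.$$
They satisfy
$$|\Lambda_MF-\Lambda F|\le KE_M\qquad\text{for }F\in K\mathcal F.\tag{1}$$

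## 3. Main Result

We make two assumptions.

1. **Domain:** $S$ is compact and convex, with nonempty interior.
2. **Exact Orlicz exponent:** $\Lambda$ has an even, continuous, positive density $f$, and $\log f(\omega)\sim-Q(\omega)$ as $\omega\to\infty$. Here $Q$ is continuous, positive away from the origin, and $Q(s\omega)=|s|^\alpha Q(\omega)$ for some $\alpha>0$ and all real $s$.

The phase boundaries depend on $S$ only through
$$R=\max\{\omega^\top z:\ Q(\omega)\le1,\ z\in T\}.$$
For $\gamma\in[0,1]$ and $b>1$, define a field and a measure on $(0,1)$ by
$$V_\gamma(x)=\max\Big(x^\alpha,\frac{x^\alpha+1-\gamma}2\Big),\qquad \mathrm d\rho_b(x)=\frac2\pi\,\frac{xV_\gamma'(x)\,\mathrm dx}{\sqrt{(1-x^2)(b^2-x^2)}}.$$
The mass of $\rho_b$ decreases continuously from $\infty$ to $0$ as $b$ increases. Given $r>0$, choose $b$ so that the mass is $r$, and put
$$\kappa(\gamma,r)=1+\int_1^b\sqrt{(b^2-s^2)(s^2-1)}\int_0^1\frac{\mathrm d\rho_b(x)}{s^2-x^2}\,\mathrm ds.\tag{2}$$
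The scale $\ell_M$ and the threshold curve $\Theta=\Theta_R$ are
$$\ell_M=\begin{cases}L,&\alpha\le1,\\ (1-\frac1\alpha)L\log L,&\alpha>1,\end{cases}\qquad 
\Theta(\gamma)=\begin{cases}1,&\alpha<1,\\ \kappa(\gamma,R),&\alpha=1,\\ \frac2\pi\int_0^1\frac{xV_\gamma'(x)}{\sqrt{1-x^2}}\,\mathrm dx,&\alpha>1.\end{cases}$$
For $\alpha\ge1$ the curve is continuous and strictly increasing, by Section 4(i).

**Theorem 1 (Phases of the lower tail)** *Suppose Assumptions 1–2 hold. Let $\sqrt M\varepsilon_M\to0$ and $\log(1/\varepsilon_M)/\ell_M\to\theta\in[0,\infty]$.*

*(i) **Gaussian phase.** If $\theta<\Theta(0)$, then*
$$-\log p_M(\varepsilon_M)=\Phi\Big((1+o(1))\log\frac1{\sqrt M\varepsilon_M}\Big).$$

*(ii) **Stretched exponential phase.** If $\alpha\ge1$ and $\theta=\Theta(\gamma)$ with $0<\gamma<1$, then*
$$-\log p_M(\varepsilon_M)=M^{\gamma+o(1)}.$$

*(iii) **Impossible phase.** If $\theta>\Theta(1)$, then for all large $M$ no choice of $\omega_1,\dots,\omega_M$ gives $E_M\le\varepsilon_M$.*

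**Remark 2**

(i) **Sharpness of the Gaussian range:** $\Phi$ grows polynomially (Section 5.1). The Gaussian prediction is therefore false for every finite $\theta>\Theta(0)$.

(ii) **The luckiest draw:** The infimum of $E_M$ over all frequencies is $\exp(-(\Theta(1)+o(1))\ell_M)$. So equal weights can beat the quasi-Monte Carlo exponent $1$ exactly when $\alpha\ge1$.

(iii) **Scope:** The dimension, domain and order are fixed, and the $o(1)$ terms depend on them. We do not resolve the windows around $\Theta(0)$ and $\Theta(1)$.

**Corollary 3 (Explicit constants)**

*(i) Let $\alpha=1$. Put $y_0=1/b$ and $y_1=\sqrt{\frac{1-(1-\gamma)^2}{b^2-(1-\gamma)^2}}$, where $b>1$ solves $\operatorname{artanh}y_0+\operatorname{artanh}y_1=\pi R$. Then*
$$\Theta(\gamma)=\frac1\pi\sum_{j=0,1}\int_0^{\pi/2}\sqrt{\frac{\sin^2\vartheta+b^2y_j^2\cos^2\vartheta}{\sin^2\vartheta+y_j^2\cos^2\vartheta}}\ \mathrm d\vartheta .$$
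*In particular, $\Theta(0)$ and $\Theta(1)$ take the values in Table 1.*

*(ii) If $\alpha=2$, then $\Theta(\gamma)=\frac12+\frac1\pi\big(\arcsin\sqrt\gamma+\sqrt{\gamma(1-\gamma)}\big)$.*

*(iii) Let $d=1$ and $Q(\omega)=|\omega|^\alpha$, so that $R$ is the length of $S$. As $t\to\infty$,*
$$\Phi(t)\sim\begin{cases}\dfrac{\alpha R}{2\pi(\alpha+1)}(2t)^{1+1/\alpha},&\alpha<1,\\[2mm] \dfrac{\mathbf K(\tanh\pi R)}{2\pi\,\mathbf K(\operatorname{sech}\pi R)}\,t^2,&\alpha=1,\\[2mm] \dfrac{\alpha}{4(\alpha-1)}\,\dfrac{t^2}{\log t},&\alpha>1.\end{cases}$$

**Corollary 4 (Almost sure lower envelope)** *Under Assumptions 1–2, almost surely*
$$\liminf_{M\to\infty}\frac{\log(\sqrt M E_M)}{\Phi^{-1}(\log\log M)}=-1.$$

**Remark 5 (Examples)** Assumption 2 holds for the Gaussian, Laplace, generalized Gaussian, variance Gamma, logistic and hyperbolic secant spectra in Chamakh et al. (2020, Table 2). It is preserved by tensor products with a common $\alpha$. For $k(z)=1/(1+z^2)$ and $S=[0,1/2]$, we get $\Theta(0)\approx1.022$ and $\Theta(1)\approx1.221$. In this example an error of $M^{-1.01}$ has probability $\exp(-(c+o(1))\log^2M)$. An error of $M^{-1.1}$ has stretched exponentially small probability, and an error of $M^{-1.25}$ is eventually impossible.

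## 4. Properties of the Extremal Potential

Fix $\gamma\in[0,1]$ and $R'>0$, and let $A=a^\alpha$ be a fixed positive multiple of $L$. Put $A_\gamma=(1-\gamma)A$ and
$$q(x)=\begin{cases}x,&x\le A,\\ A+A\log(x/A),&x\ge A,\end{cases}\qquad U=\begin{cases}\max\big(q,\frac{q+A_\gamma}2\big),&\gamma>0,\\ \frac{q+A}2,&\gamma=0.\end{cases}$$
Let $b$ correspond to $r=R'a^{1-\alpha}$. We call $h=A\,\kappa(\gamma,r)$ the *height*.

(i) **Thresholds:** $h/\ell_M\to(A/L)\,\Theta_{R'}(\gamma)$. The function $\Theta_{R'}(\gamma)$ is continuous in $(\gamma,R')$. For $\alpha\ge1$ it is strictly increasing in $\gamma$.

(ii) **Potential:** There is a continuous subharmonic function $v$ on $\mathbb C$ with the following properties.
- It is harmonic off $J=[-a,a]\cup\{s\in\mathbb R:|s|\ge ab\}$, and $0\le v(\zeta)-R'|\operatorname{Im}\zeta|\le h$.
- On $\mathbb R$ it is even and nondecreasing in $|s|$, and it equals $h$ for $|s|\ge ab$.
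- For real $s$ we have $v(s)\le U(|s|^\alpha)$, with equality for $|s|\le a$.
- For a suitable $C$, it oscillates by at most $1$ on every disc of radius $L^{-C}$.

(iii) **Restricted range:** If $R'=R$ and $F\in K\mathcal F$, then for all $\omega$
$$|F(\omega)|\le e^{U(Q(\omega))}\max\Big(Ke^{-h},\ \sup_{Q\le A}|F|e^{-U(Q)}\Big).$$

(iv) **Peak functions:** Fix $\lambda\ge1$ with $\lambda R'<R$. There is an even entire function $P$ of exponential type at most $R$ such that
$$0\le P(s)\le M^{o(1)}(1+|s|)^{-4}e^{\lambda v(s)}\qquad(s\in\mathbb R),$$
and $P\ge e^{\lambda A}/8$ on an interval of length $L^{-C}$ centered at $a$.

(v) **Integrals:** For fixed $\lambda\ge1$ and $\eta>0$,
$$\int e^{\lambda q(Q)}\mathrm d\Lambda\le M^{o(1)}e^{A\lambda\log\lambda},\qquad\int_{Q>(1+\eta)A}e^{q(Q)}\mathrm d\Lambda\le M^{-c}.$$

These properties are proved in Section 5.7.

## 5. Proofs

Sections 5.1–5.5 prove Theorem 1, and Section 5.6 proves the corollaries. Quoted results are stated in Section 5.8. Throughout, $M$ is large.

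### 5.1 Preliminary Estimates

**The density.** By Assumption 2, $|\log f+Q|\le\eta Q+C_\eta$ for every $\eta>0$. For fixed $C$, the set $\{Q\le CL\}$ has polylogarithmic diameter, and on it $f=M^{o(1)}e^{-Q}$. By homogeneity and uniform continuity, $Q$ oscillates by $o(L)$ on each unit cube meeting this set.

**The covariance.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_\Lambda$. The distance in $H$ from $\phi_\omega$ to the polynomials of degree below $l$ is at most $\min(1,(C|\omega|)^l/l!)$. Its mean square is therefore at most $e^{-l}+\Lambda(|\omega|>cl)$. These polynomials form a space of dimension at most $l^d$, so
$$\sum_{j>N}\lambda_j\le Ce^{-N^c},\qquad\text{and hence}\qquad\Phi(t)\le t^C\quad(t\ge2).\tag{3}$$
If $g\in H$ is even and $\Sigma_\Lambda g=0$, then the Fourier transform of $g$ is constant, so $g=0$. Thus $\Sigma_\Lambda$ has infinite rank, and $\Phi'(t)\to\infty$.

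**Local polynomials.** Let $F\in K\mathcal F$ with $K\le e^{L^2}$. Its directional derivatives of order $l$ are at most $KC^l$. By Taylor's formula,
$$\text{on every unit cube, $F$ is within $e^{-L^2}$ of a polynomial of degree $\lceil L^2\rceil$.}\tag{4}$$

**Lemma 6** *Let $p$ be a real polynomial of degree at most $l$ on a unit cube, and let $t\in\mathbb R$. With suprema and integrals taken over the cube,*
$$\sup|p|\le Cl^{2d}\int|p|,\qquad\int\big(1-\cos(p-t)\big)\ge c\,l^{-2d-4}\min\big(1,(\operatorname{osc}p)^2\big).$$

**Proof** Markov's inequality gives $\sup|\partial_jp|\le2l^2\sup|p|$. Hence $|p|\ge\frac12\sup|p|$ on a subcube of side $u=1/(4dl^2)$, which proves the first bound.

Choose $j$ to maximize $g=\sup|\partial_jp|$, so that $g\ge(\operatorname{osc}p)/d$. On a subcube of side $u$ we have $g/2\le|\partial_jp|\le g$. Every interval $I$ satisfies $\int_I(1-\cos y)\,\mathrm dy\ge c\min(|I|,|I|^3)$. Substituting $y=p-t$ on each segment of the subcube in direction $j$ gives the lower bound $cu^d\min(1,g^2u^2)$. ∎

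### 5.2 Comparison with the Gaussian Limit

Fix $\delta\in(0,1/4)$. Let $\Omega$ be the union of the closed unit lattice cubes that meet $\{Q\le(1-\delta)L\}$.

**Proposition 7** *Let $h$ be the height for $A=(1-\delta)L$, $\gamma=0$ and $R'=R$. Suppose that either*

*(a) $\nu=\Lambda$ and $M^\delta e^{-h}\le\varepsilon\le1$, or*

*(b) $\nu$ is a probability measure on $\Omega$ with $\frac14\le\frac{\mathrm d\nu}{\mathrm d\Lambda}\le2$ there, and $e^{-L^2}\le\varepsilon\le1$.*

*Let $X$ be the centered average of $M$ independent copies of $\phi_\omega$ with $\omega\sim\nu$. Then, uniformly in $\nu$ and $\varepsilon$,*
$$\mathbb E\,e^{-\|X\|^2/(2\varepsilon^2)}=(1+o(1))\det\Big(I+\frac{\Sigma_\nu}{M\varepsilon^2}\Big)^{-1/2}\ge e^{-L^C}.$$

**Proof** Put $\beta=\delta^2/8$ and $K=M^{\delta/2-1}/\varepsilon\le e^{L^2}$. We first show that, uniformly in $F\in K\mathcal F$,
$$\big(\nu e^{i(F-\nu F)}\big)^M=(1+o(1))\,e^{-M\operatorname{Var}_\nu(F)/2}+O\big(e^{-M^{\beta/2}}\big).\tag{5}$$
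Let $Z=\max_\Omega|F-F(0)|e^{-Q/2}$. There are two cases.

- **$Z^2\le M^{\beta-1}$.** We claim that
$$|F-F(0)|^2\le M^{\beta-1+o(1)}e^{q(Q)}\qquad\nu\text{-a.e.}$$
Under (b) this holds because $Q\le A+o(L)$ on $\Omega$. Under (a), apply Section 4(iii) to $F-F(0)\in2K\mathcal F$, using $2U=q+A$ and $2Ke^{-h}\le1/M$.

  Take $\lambda=1+\delta/2$. Then $A\lambda\log\lambda\le\frac\delta2(1-\frac\delta2)L$, so Section 4(v) gives
$$M\,\nu|F-\nu F|^{2+\delta}\le M^{\beta\lambda-\delta^2/4+o(1)}\to0.$$
In particular $\operatorname{Var}_\nu(F)^2=o(1/M)$. Taylor expansion now yields $\log\nu e^{i(F-\nu F)}=-\frac12\operatorname{Var}_\nu(F)+o(1/M)$, and (5) follows.

- **$Z^2>M^{\beta-1}$.** Let $Z$ be attained at $\omega$. Some cube containing $\omega$ has a point $\omega'$ with $Q(\omega')\le A$. The polygonal path through $0,\omega',\omega$ splits into $M^{o(1)}$ pieces, each lying in a cube of $\Omega$ on which $Q\le Q(\omega)+o(L)$. On one of these cubes, $\operatorname{osc}F\ge M^{-o(1)}Ze^{Q(\omega)/2}$.

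  For a suitable real $t$, (4) and Lemma 6 on this cube give
$$1-|\nu e^{iF}|=\nu\big(1-\cos(F-t)\big)\ge M^{-o(1)}\min\big(e^{-Q(\omega)},Z^2\big)\ge M^{\beta-1-o(1)}.$$
Also $\frac12\operatorname{Var}_\nu(F)\ge1-|\nu e^{iF}|$. So the left side and the Gaussian term of (5) are both $O(e^{-M^{\beta/2}})$.

Now let $\Pi$ project onto the first $\lfloor M^{\delta/2}\rfloor$ eigenvectors of $\Sigma_\Lambda$. Let $\xi$ be an independent standard Gaussian vector in its range. Then
$$\mathbb E\,e^{-\|\Pi X\|^2/(2\varepsilon^2)}=\mathbb E_\xi\,\mathbb E_X\,e^{i\langle\xi,X\rangle/\varepsilon}.$$
The inner expectation is the left side of (5) for $F(\omega)=\langle\xi,\phi_\omega\rangle/(M\varepsilon)$. This function lies in $K\mathcal F$ when $\|\xi\|\le M^{\delta/2}$, which fails with probability $O(e^{-M^c})$.

Let $\Gamma$ be centered Gaussian with covariance $\Sigma_\nu/M$. The Gaussian term in (5) is positive, so integrating over $\xi$ gives
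$$\mathbb E\,e^{-\|\Pi X\|^2/(2\varepsilon^2)}=(1+o(1))\,\mathbb E\,e^{-\|\Pi\Gamma\|^2/(2\varepsilon^2)}+O(e^{-M^c}).$$
Removing $\Pi$ changes either expectation by at most $\varepsilon^{-2}\operatorname{tr}((I-\Pi)\Sigma_\nu)$. This is $O(e^{-M^c})$, by (3) and $\Sigma_\nu\preceq2\Sigma_\Lambda$. Finally, $\mathbb E\,e^{-\|\Gamma\|^2/(2\varepsilon^2)}$ is the determinant term in the statement. It is at least $e^{-L^C}$ by (3), so it absorbs the additive errors. ∎

### 5.3 Proof of Theorem 1(i)

Write $\varepsilon_M=e^{-t}/\sqrt M$, so that $t\to\infty$, and let $Y=\sqrt M(\hat k-k)$. Take small $\eta,\delta>0$ with $(1+3\eta)\theta<(1-3\delta)\Theta(0)$. Note that $\Theta(0)\ge1$ if $\alpha\le1$, and $L=o(\ell_M)$ otherwise. By Section 4(i), Proposition 7(a) therefore gives
$$\mathbb E\exp\big(-\tfrac12e^{2t'}\|Y\|^2\big)=(1+o(1))e^{-\Phi(t')}\qquad\text{for }t\le t'\le(1+3\eta)t.$$

With $t'=t$, Markov's inequality and $\|Y\|\le\sqrt ME_M$ give $p_M(\varepsilon_M)\le2e^{-\Phi(t)}$. With $t'=(1+3\eta)t$, we get
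$$\mathbb P\big(\|Y\|\le e^{-(1+2\eta)t}\big)\ge(1+o(1))e^{-\Phi((1+3\eta)t)}-\exp\big(-\tfrac12e^{2\eta t}\big).$$

Let $j$ be given by Theorem 9 with exponent $\eta/2$. If $\|Y\|\le e^{-(1+2\eta)t}$ and $\|Y\|_{C^j}\le e^t$, then $\|Y\|_{C^n}\le e^{-t}$. By Theorem 8, the second condition fails with probability at most $C\exp(-e^{ct})$. Both doubly exponential terms are negligible by (3). Hence
$$\Phi(t)-1\le-\log p_M(\varepsilon_M)\le\Phi((1+3\eta)t)+1.\tag{6}$$
Since $\Phi'\to\infty$ and $\eta$ is arbitrarily small, part (i) follows.

### 5.4 Lower Bound on the Probability by Tilting

We prove that for $\gamma\in(0,1]$,
$$\theta<\Theta(\gamma)\quad\Longrightarrow\quad-\log p_M(\varepsilon_M)\le M^{\gamma+o(1)}.\tag{7}$$
Take a small $\delta$ with $\theta<(1-\delta)(1-2\delta)\Theta(\gamma)$. Let $\Omega$ be as in Section 5.2, and use Section 4 with this $\gamma$, $A=(1-2\delta)L$ and $R'=R$. Put $w=\min(1,e^{(Q-A_\gamma)/2})$.

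- **The bulk controls the tail.** Let $F\in\mathcal F$. On $\{Q\le A\}$ we have $e^{-U(Q)}=we^{-Q}$. Thus (4) and the first bound of Lemma 6 give
$$\sup_{Q\le A}|F|e^{-U(Q)}\le M^{o(1)}\Big(\int_\Omega|F|w\,\mathrm d\Lambda+e^{-L^2}\Big).$$
Outside $\Omega$ we have $Q>(1-\delta)L$ and $U(Q)=q(Q)$. Sections 4(iii) and 4(v) then yield
$$\int_{\Omega^c}|F|\,\mathrm d\Lambda\le\frac12\int_\Omega|F|w\,\mathrm d\Lambda+e^{-h}.\tag{8}$$

- **The tilted measure.** Consider the convex set $\{\int_\Omega\phi_\omega u\,\mathrm d\Lambda:|u|\le w/2\}$ in $C(T)$. By the Hahn–Banach theorem, its distance from $\int_{\Omega^c}\phi_\omega\,\mathrm d\Lambda$ equals
$$\sup_{F\in\mathcal F}\Big(\int_{\Omega^c}F\,\mathrm d\Lambda-\frac12\int_\Omega|F|w\,\mathrm d\Lambda\Big).$$
This is at most $e^{-h}$ by (8). So for some $u$ with $|u|\le w/2$, the positive measure $(1+u)\Lambda|_\Omega$ reproduces $k$ on $T$ within $2e^{-h}$. Taking $z=0$ shows that its mass is within $2e^{-h}$ of $1$.

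  Let $\nu$ be its normalization. Then $\nu$ satisfies Proposition 7(b) and reproduces $k$ within $4e^{-h}$. Since $w^2\le e^{Q-A_\gamma}$ and $h\ge A$,
$$\chi^2:=\int\Big(\frac{\mathrm d\nu}{\mathrm d\Lambda}-1\Big)^2\mathrm d\Lambda\le\Lambda(\Omega^c)+C\int_\Omega w^2\,\mathrm d\Lambda+Ce^{-2h}\le M^{\gamma-1+2\delta+o(1)}.$$

- **Change of measure.** Sample the frequencies from $\nu$. Proposition 7(b) with $\varepsilon=e^{-2h}$ shows that $\|X\|\le e^{-h}$ with probability at least $e^{-L^C}-\exp(-e^{2h}/2)$. On this event $\|\hat k-k\|\le5e^{-h}$. All frequencies lie in $\Omega$, so $\|\hat k-k\|_{C^j}\le M^{o(1)}$ for every fixed $j$. Theorem 9 then gives $E_M\le e^{-(1-\delta)h}\le\varepsilon_M$. By the Cauchy–Schwarz inequality,
$$p_M(\varepsilon_M)\ge\frac{\nu^{\otimes M}(E_M\le\varepsilon_M)^2}{(1+\chi^2)^M}\ge\exp\big(-M^{\gamma+2\delta+o(1)}\big).$$

Letting $\delta\to0$ proves (7).

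### 5.5 Upper Bound on the Probability and End of the Proof

We prove that for $\gamma\in(0,1]$,
$$\theta>\Theta(\gamma)\quad\Longrightarrow\quad-\log p_M(\varepsilon_M)\ge M^{\gamma-o(1)},\tag{9}$$
and that for $\gamma=1$ the event $\{E_M\le\varepsilon_M\}$ is empty.

**A deviation bound.** In the notation of Section 4, let $0\le Y\le Ke^{U(Q)}$ and $x\ge KM^c$. Put $D=e^{-A_\gamma}$ and $y=DY/K$. Where $Q\le A_\gamma$ we have $y^2\le De^Q$, and elsewhere $y\le De^{q(Q)}$. So $\Lambda\min(y,y^2)\le DM^{o(1)}$ by Section 4(v). Since $e^{-y}\le1-y+\min(y,y^2)$, Chernoff's method gives
$$\mathbb P(\Lambda_MY\le\Lambda Y-x)\le\exp\big(-MD(x/K-M^{o(1)})\big)\le e^{-MD}.\tag{10}$$
If $\gamma=1$, then $U=q$ and $\Lambda Y\le KM^{o(1)}<x$. In that case the event in (10) is empty.

**Reduction to a line.** Choose $z_*\in T$ and $\omega_*$ with $Q(\omega_*)=1$ and $\omega_*^\top z_*=R$. Put $\sigma(\omega)=\omega^\top z_*/R$, so that $|\sigma|^\alpha\le Q$ and $v(\sigma)\le U(Q)$. The segment $[-z_*,z_*]$ lies in $T$. By the Paley–Wiener theorem, every even, real, integrable $G$ of exponential type at most $R$ satisfies
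$$G\circ\sigma\in\tfrac R\pi\|G\|_{L^1(\mathbb R)}\,\mathcal F.\tag{11}$$

Let $R'=R/(1+2\delta)$, with $\delta$ so small that $(1+\delta)(1+3\delta)\Theta_{R'}(\gamma)<\theta$. Define $s_0>0$ by $s_0^\alpha=(1+2\delta)L$. Suppose $E_M\le\varepsilon_M$. In both cases below, Section 4(i) gives $M^{o(1)}e^{\lambda h}\varepsilon_M\le1$.

- **Some frequency has $|\sigma(\omega_m)|>s_0$.** Take the peak function $P$ for $A=(1+\delta)L$ and $\lambda=1$, and let $G(s)=\int_0^stP(t)\,\mathrm dt$. This function is even and nondecreasing in $|s|$, and
$$0\le G\le M^{o(1)}e^v,\qquad G(s_0)\ge M^{1+\delta-o(1)}.$$
Both $G(\infty)$ and $\|G(\infty)-G\|_{L^1}=\int s^2P(s)\,\mathrm ds$ are at most $M^{o(1)}e^h$. As $1\in\mathcal F$, (1) and (11) give $\Lambda_MG(\sigma)\le\Lambda G(\sigma)+1$.

  Let $Y=G(\sigma)\mathbb 1_{|\sigma|\le s_0}$. Section 4(v) gives $\Lambda G(\sigma)-\Lambda Y\le M^{o(1)}$. The remote frequency gives $\Lambda_MG(\sigma)-\Lambda_MY\ge M^{\delta-o(1)}$. So the event in (10) occurs, with $K=M^{o(1)}$ and $x=M^{\delta-o(1)}$.

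- **All frequencies have $|\sigma(\omega_m)|\le s_0$.** Take $P$ for $A=(1+3\delta)L$ and $\lambda=1+\delta$. Let $G(s)=(s_0^2-s^2)P(s)$ and $Y=G(\sigma)_+$. Since $\|G\|_{L^1}\le M^{o(1)}e^{\lambda h}$, we have
$$\Lambda_MY=\Lambda_MG(\sigma)\le\Lambda Y-\Lambda G(\sigma)_-+1.$$
Integrating over a ball of radius $L^{-C}$ around $a\omega_*$ gives $\Lambda G(\sigma)_-\ge M^{-o(1)}e^{\delta A}$. On the other hand, $v(s_0)=U(s_0^\alpha)\le A-\delta L/2$. Therefore $Y\le Ke^{U(Q)}$ with $K=M^{-\delta^2/2+o(1)}e^{\delta A}$. Again the event in (10) occurs.

Neither choice of $Y$ depends on the sample, and in both cases $MD\ge M^{\gamma-3\delta}$. Hence $p_M(\varepsilon_M)\le2\exp(-M^{\gamma-3\delta})$, which proves (9).

For $\gamma=1$ both cases are impossible, which is Theorem 1(iii). For Theorem 1(ii), apply (7) just above $\gamma$ and (9) just below it, using that $\Theta$ is strictly increasing. ∎

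### 5.6 Proofs of Corollaries 3 and 4

**Corollary 3(i).** Here $V_\gamma'=\frac12(1+\mathbb 1_{x>1-\gamma})$. Substitute $y=\sqrt{(1-x^2)/(b^2-x^2)}$. Then
$$\frac{x\,\mathrm dx}{\sqrt{(1-x^2)(b^2-x^2)}}=-\frac{\mathrm dy}{1-y^2},\qquad(s^2-x^2)(1-y^2)=s^2-1+y^2(b^2-s^2).$$
So $\rho_b$ has mass $\frac1\pi\sum_j\operatorname{artanh}y_j$, and the $s$-integrand in (2) is
$$\frac1\pi\sum_{j=0,1}\arctan\Big(y_j\sqrt{\frac{b^2-s^2}{s^2-1}}\Big).$$
Call the $j$-th arctangent $\vartheta$. Solving for $s$ gives the square root $s_j(\vartheta)$ in the statement, and $\int_1^b\vartheta\,\mathrm ds=\int_0^{\pi/2}(s_j(\vartheta)-1)\,\mathrm d\vartheta$. When $y_j=0$ both sides vanish. This proves the formula.

For $\gamma=0$ we have $y_1=0$ and $y_0=\tanh\pi R$. For $\gamma=1$ we have $y_0=y_1=\tanh(\pi R/2)$. Gauss's identity $\frac2\pi\int_0^{\pi/2}(\sin^2\vartheta+y^2\cos^2\vartheta)^{-1/2}\mathrm d\vartheta=1/\mathrm{AGM}(1,y)$ gives the values in Table 1.

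**Corollary 3(ii).** Evaluate $\Theta(\gamma)=\frac2\pi\big(\int_0^1+\int_{\sqrt{1-\gamma}}^1\big)x^2(1-x^2)^{-1/2}\,\mathrm dx$.

**Corollary 3(iii).** For an even weight $w$, consider the form $g\mapsto\int|\hat g|^2w$ on $L^2[-R,R]$, where $\hat g$ is the Fourier transform. Let $N_w^+(u)$ and $N_w^-(u)$ count its eigenvalues that are at least $e^{-2u}$ on even and on odd functions.

If $g$ is even or odd and has mean zero, its primitive from $-R$ has the opposite parity. This primitive has norm at most $2R\|g\|$, and its Fourier transform has modulus $|\hat g(\omega)|/|\omega|$. So whenever $(1+\omega^2)w\le C\tilde w$, the min-max principle gives
$$\max_\pm N_w^\pm(u)\le\min_\pm N_{\tilde w}^\pm(u+C')+1.$$
Apply this to the pairs $(e^{-(1+\eta)Q},f)$ and $(f,e^{-(1-\eta)Q})$. The factors $1\pm\eta$ amount to rescaling $R$. Letting $\eta\to0$ shows that $N_f^+$ is asymptotically half the counting function given by Theorem 11. In the three cases, $N_f^+(u)$ is thus asymptotic to
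$$\frac R\pi(2u)^{1/\alpha},\qquad\frac{\mathbf K(\tanh\pi R)}{\pi\mathbf K(\operatorname{sech}\pi R)}\,u,\qquad\frac{\alpha u}{2(\alpha-1)\log u}.$$
Up to a constant factor and a rank one term, $\Sigma_\Lambda$ is the even part of the form with $w=f$. By regular variation, $\Phi'(t)=\sum_j\lambda_j/(\lambda_j+e^{-2t})\sim N_f^+(t)$. Integrating gives the claim.

**Corollary 4.** We use the standard blocking argument for Chung-type laws. Let $W_M=M(\hat k-k)$, a random walk, and write $|\cdot|$ for the $C^n$ norm. Put $t_j=\Phi^{-1}(\log j)$. By Section 5.1, $(\log j)^c\le t_j=o(\log j)$. By convexity, $\Phi(\lambda t_j)\ge\lambda\log j-C$ for fixed $\lambda>1$, and $\Phi(\lambda t_j)\le\lambda\log j+C$ for fixed $\lambda\in(0,1)$. Fix a small $\eta>0$.

First let $t=(1+2\eta)t_j$. Cover $[2^j,2^{j+1})$ by a grid of step $\lfloor2^je^{-4t}\rfloor$, which has $j^{o(1)}$ points. At each grid point, (6) gives $\mathbb P(|W_M|\le3\sqrt Me^{-t})\le j^{-1-\eta}$. By Etemadi's maximal inequality and Theorem 8, the walk moves by more than $2^{j/2}e^{-t}$ within a given step with probability at most $C\exp(-(e^t/3)^c)\le j^{-2}$. By the Borel–Cantelli lemma, eventually $|W_M|\ge\sqrt Me^{-t}$ on the whole block.

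Next let $t=(1-\eta)t_j$ and $M_j=j!$. The events $|W_{M_j}-W_{M_{j-1}}|\le\sqrt{M_j}\,e^{-t}$ are independent. By (6) they eventually have probability at least $1/j$, so infinitely many occur. By Theorem 8, eventually $|W_{M_{j-1}}|\le j^{1/4}\sqrt{M_{j-1}}\le\sqrt{M_j}\,e^{-t}$. Hence $|W_{M_j}|\le2\sqrt{M_j}\,e^{-t}$ infinitely often.

In both constructions $\log\log M\sim\log j$, so $\Phi^{-1}(\log\log M)\sim t_j$. Let $\eta\to0$. ∎

### 5.7 Proof of the Properties in Section 4

**Property (ii).** We construct $v$ for $a=A=1$ and $R'=r$. The general potential is then $Av(\zeta/a)$.

For $0<t<1$ and $\operatorname{Im}\zeta>0$, let
$$g_t(\zeta)=\sqrt{\frac{\zeta^2-b^2}{\zeta^2-t^2}},\qquad v_t(\zeta)=\operatorname{Im}\int_0^\zeta g_t,$$
with the principal root. Extend $v_t$ continuously to $\mathbb C$ by $v_t(\bar\zeta)=v_t(\zeta)$. Its distributional Laplacian is the measure $2\operatorname{Re}g_t(s+i0)\,\mathrm ds$ on $\mathbb R$, which is nonnegative and vanishes for $t<|s|<b$. So $v_t$ is subharmonic, and harmonic off $J$.

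On $\mathbb R$, the function $v_t$ is even and vanishes on $[0,t]$. It has derivative $\sqrt{(b^2-s^2)/(s^2-t^2)}$ on $(t,b)$, and is a constant of size $O_b(\log(2/t))$ on $[b,\infty)$. Since $g_t=1+O(|\zeta|^{-2})$, the function $v_t-|\operatorname{Im}\zeta|$ is bounded. It is therefore the Poisson extension of $v_t|_{\mathbb R}$.

Put
$$\tau(t)=\frac2\pi\int_0^t\frac{xV_\gamma'(x)\,\mathrm dx}{\sqrt{(t^2-x^2)(b^2-x^2)}},\qquad v=V_\gamma(0)+\int_0^1v_t\,\mathrm d\tau(t).$$
Since $xV_\gamma'(x)$ increases, the substitution $x=tu$ shows that $\tau$ is continuous, increasing and $O(t^\alpha)$ near $0$. Also $\tau(1)=r$. Hence $v$ is continuous, subharmonic, and harmonic off $J$. It equals $r|\operatorname{Im}\zeta|$ plus the Poisson extension of $v|_{\mathbb R}$. It is constant on $[b,\infty)$, and almost everywhere on $(0,b)$,
$$v'(s)=\sqrt{b^2-s^2}\int_0^{\min(s,1)}\frac{\mathrm d\tau(t)}{\sqrt{s^2-t^2}}.$$

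For $y\le1$, use Fubini's theorem, integration by parts and $\int_x^y\frac{t\,\mathrm dt}{\sqrt{(t^2-x^2)(y^2-t^2)}}=\frac\pi2$ to get
$$\int_0^y\frac{s\,v'(s)\,\mathrm ds}{\sqrt{b^2-s^2}}=\int_0^y\frac{t\,\tau(t)\,\mathrm dt}{\sqrt{y^2-t^2}}=\int_0^y\frac{xV_\gamma'(x)\,\mathrm dx}{\sqrt{b^2-x^2}}.$$
Thus $v=V_\gamma$ on $[0,1]$.

For $1<s<b$, integrate by parts and use $\int_x^1\frac{t\,\mathrm dt}{\sqrt{t^2-x^2}\,(s^2-t^2)^{3/2}}=\frac{\sqrt{1-x^2}}{(s^2-x^2)\sqrt{s^2-1}}$. This gives
$$v'(s)=\sqrt{(b^2-s^2)(s^2-1)}\int_0^1\frac{\mathrm d\rho_b(x)}{s^2-x^2}\ \le\ \frac{\sup_{0<x<1}xV_\gamma'(x)}{s}.\tag{12}$$
The inequality uses $b^2-s^2\le b^2-x^2$ and $\int_0^1\frac{\mathrm dx}{(s^2-x^2)\sqrt{1-x^2}}=\frac{\pi}{2s\sqrt{s^2-1}}$.

The equality in (12) shows that $v(b)=\kappa(\gamma,r)$. The supremum in (12) is $\alpha$ for $\gamma>0$ and $\alpha/2$ for $\gamma=0$, so $v(s)\le U(|s|^\alpha)$.

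Finally, $0\le v'(s)\le\alpha\min(s^{\alpha-1},1/s)$ for $s>0$. So $v|_{\mathbb R}$ and its Poisson extension are Hölder continuous of order $\min(\alpha,1/2)$, with a constant depending only on $\alpha$. Rescaling gives the oscillation bound.

**Property (i).** Continuity follows from the definitions by dominated convergence. For $\alpha=1$ the limit is an identity.

If $\alpha<1$, then $r\to\infty$ and $b\to1$. By (12), $1\le\kappa\le1+\alpha\log b\to1$.

If $\alpha>1$, then $r\to0$, $b\to\infty$ and $br\to\Theta(\gamma)$. By (12), $sv'(s)\le\alpha$ on $(1,b)$, and $sv'(s)\to\Theta(\gamma)$ when $s\to\infty$ and $s/b\to0$. Hence $\kappa\sim\Theta(\gamma)\log b\sim\Theta(\gamma)(1-1/\alpha)\log L$.

Strict monotonicity is evident for $\alpha>1$. For $\alpha=1$, let $v$ and $\tilde v$ be the normalized potentials for $\gamma<\tilde\gamma$ and the same $r$. Suppose $\kappa(\tilde\gamma,r)\le\kappa(\gamma,r)$. Then $v-\tilde v$ is bounded, superharmonic off the set $J$ of $v$, nonnegative on $J$, and positive at $0$. By the extended maximum principle it is positive off $J$.

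In a small disc centered at $1$ and slit along $J$, it therefore dominates a positive multiple of the harmonic measure of a boundary arc away from the slit. This gives $(v-\tilde v)(s)\ge c\sqrt{s-1}$ as $s\downarrow1$. But $v(1)=\tilde v(1)$, and both derivatives are bounded by (12). This is a contradiction.

**Property (iii).** Let $N$ be the maximum on the right side, and fix $\omega$ with $Q(\omega)=1$. The entire function $\zeta\mapsto F(\zeta\omega)$ is bounded by $Ke^{R|\operatorname{Im}\zeta|}$. So $\log|F(\zeta\omega)|-\log N-v(\zeta)$ is bounded above, subharmonic off $J$, and nonpositive on $J$. By the extended maximum principle it is nonpositive everywhere. Now use $v(s)\le U(|s|^\alpha)$.

**Property (iv).** Let $u=L^{-C}$ be the radius in Property (ii). Take a smooth cutoff $\chi$ supported in $|\zeta-a|\le u$, equal to $1$ on $|\zeta-a|\le u/2$, with $|\bar\partial\chi|\le C/u$. Apply Theorem 10 with $\varphi=\lambda v+2\log|\zeta-a|$. It gives $\psi$ with $\bar\partial\psi=\bar\partial\chi$ and
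$$\int_{\mathbb C}\frac{|\psi|^2e^{-\lambda v}}{|\zeta-a|^2(1+|\zeta|^2)^2}\le Cu^{-2}e^{-\lambda A}.$$
The function $\psi$ is holomorphic near $a$, so finiteness of the integral forces $\psi(a)=0$. Thus $G=e^{\lambda A/2}(\chi-\psi)$ is entire and $G(a)=e^{\lambda A/2}$.

The mean value inequality on discs of radius $u$ gives
$$|G(\zeta)|^2\le L^C(1+|\zeta|)^6e^{\lambda v(\zeta)}.$$
So $G$ has exponential type at most $\lambda R'/2$. By Cauchy's estimate, $|G|\ge e^{\lambda A/2}/2$ within distance $L^{-C'}$ of $a$. With $\eta=(R-\lambda R')/10$, put
$$P_0(\zeta)=G(\zeta)\overline{G(\bar\zeta)}\Big(\frac{\sin(\eta(\zeta-a))}{\eta(\zeta-a)}\Big)^{10}.$$
Since $a=M^{o(1)}$, the function $P(\zeta)=P_0(\zeta)+P_0(-\zeta)$ has all the required properties.

**Property (v).** The maximum of $\lambda q(x)-x$ is $A\lambda\log\lambda$. With the density estimate in Section 5.1, this bounds the first integral over $\{Q\le CL\}$. For large $C$ we have $\lambda q(Q)\le Q/2$ on the complement, which contributes $O(1)$. For the second integral, use $q(x)/x\le\frac{1+\log(1+\eta)}{1+\eta}<1$ for $x>(1+\eta)A$. ∎

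### 5.8 External Statements

The extended maximum principle is used in the following form (Ransford, 1995, Theorem 3.6.9). If a subharmonic function on $\mathbb C\setminus J$ is bounded above and has nonpositive upper limits at all points of $J$, then it is nonpositive.

**Theorem 8 (Chamakh et al., 2020, Corollary 3 with $\varepsilon=x/\sqrt M$)** *Suppose $\Lambda$ has a finite $\alpha$-exponential Orlicz norm. For every $j$ there are $c,C>0$ such that $\mathbb P(\sqrt M\|\hat k-k\|_{C^j}\ge x)\le Ce^{-x^c}$ for all $M\ge1$ and $x\ge0$.*

**Theorem 9 (Sobolev embedding and interpolation; Adams and Fournier, 2003, Theorems 4.12 and 5.2)** *Let $T$ be a convex body, $n\ge0$ and $\eta\in(0,1)$. There are $j$ and $C$ such that $\|u\|_{C^n}\le C\|u\|^{1-\eta}\|u\|_{C^j}^\eta$ for all smooth $u$.*

**Theorem 10 (Hörmander, 1990, Theorem 4.4.2)** *Let $\varphi$ be subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$. There is a solution of $\bar\partial\psi=g$ with $\int|\psi|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}$.*

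**Theorem 11 (Widom, 1964)** *Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the form $\int|\hat g(\omega)|^2e^{-|\omega|^\alpha}\mathrm d\omega$ on $L^2[-R,R]$. Then*
$$\log\frac1{\mu_j}\sim\begin{cases}(\pi j/(2R))^\alpha,&\alpha<1,\\ \pi j\,\mathbf K(\operatorname{sech}\pi R)/\mathbf K(\tanh\pi R),&\alpha=1,\\ 2(1-1/\alpha)\,j\log j,&\alpha>1.\end{cases}$$

## References

R. Adams and J. Fournier. *Sobolev Spaces*. Academic Press, second edition, 2003.

F. Aurzada, I. Ibragimov, M. Lifshits, and J. H. van Zanten. Small deviations of smooth stationary Gaussian processes. *Theory of Probability and Its Applications*, 53:697–707, 2009.

S. Bernstein. Sur les formules de quadrature de Cotes et Tchebycheff. *Comptes Rendus de l'Académie des Sciences de l'URSS*, 14, 1937.

V. Buyarov and E. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 190:791–802, 1999.

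L. Chamakh, E. Gobet, and Z. Szabó. Orlicz random Fourier features. *Journal of Machine Learning Research*, 21, 2020.

T. Dao, C. De Sa, and C. Ré. Gaussian quadrature for kernel features. In *NIPS*, 2017.

S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

Y. Huang and Z. Huang. Randomized quasi-Monte Carlo features for kernel approximation. arXiv:2503.06041, 2025.

Z. Huang, J. Sun, and Y. Huang. Quasi-Monte Carlo features for kernel approximation. In *ICML*, 2024.

G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27:919–972, 2017.

H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1:71–91, 1985.

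H. Mhaskar, F. Narcowich, and J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 70:1113–1130, 2001.

A. Nazarov. Log-level comparison principle for small ball probabilities. *Statistics and Probability Letters*, 79:481–486, 2009.

R. Peled. Simple universal bounds for Chebyshev-type quadratures. *Journal of Approximation Theory*, 162:2317–2348, 2010.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

B. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *NIPS*, 2015.

Z. Szabó and B. Sriperumbudur. On kernel derivative approximation with random Fourier features. In *AISTATS*, 2019.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. *Archive for Rational Mechanics and Analysis*, 17:215–229, 1964.

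J. Yao, N. B. Erichson, and M. Lopes. Error estimation for random Fourier features. In *AISTATS*, 2023.
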